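# How heavy must tails be for adaptation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study priors with independent coefficients on an arbitrary deterministic dictionary, which may be infinite, redundant and dependent on the sample size $n$. For Gaussian scale mixtures satisfying a mild condition at the origin, we prove a lower bound on $L^2$ posterior contraction in terms of the moments of the coefficients. It holds in white noise and in random design regression. For $p$–exponential coefficients with fixed $p\le2$, it shows that no dictionary is minimax at two smoothness levels. In white noise and for $p\le 1$, we determine the best rate at one level among priors that are minimax at a higher one. It is polynomially faster than the rate of Agapiou, Castillo and Egels, which we show to be optimal among priors not depending on $n$. Exact adaptation requires $p=O(1/\log n)$, and adaptation up to logarithms requires $p=O(\log\log n/\log n)$. Both thresholds are attained in white noise. The lower bounds apply to shallow networks with a fixed hidden layer, whatever the width, activation and scaling.

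*Keywords:* adaptation, posterior contraction, lower bounds, heavy tails, dictionaries, Bayesian neural networks.

## 1. Introduction

A Bayesian procedure usually adapts to unknown smoothness through a random hyperparameter shared by many coefficients. This can be a bandwidth (van der Vaart and van Zanten, 2009), a block variance (Gao and Zhou, 2016), a scale (Agapiou and Savva, 2024) or a network width (Nguyen, Westerhout and Arbel, 2026). Agapiou and Castillo (2024) showed that this layer can be dropped, at a logarithmic cost, when the coefficients are independent with polynomial tails.

Agapiou, Castillo and Egels (2026a), henceforth ACE, study the intermediate case of densities proportional to $\exp(-|x|^p/p)$, extending Agapiou, Dashti and Helin (2021) to $p<1$. Their series prior of regularity $\alpha$ is minimax for smoothness $\alpha$. For smoothness $\beta<\alpha$ it contracts at the rate
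$$n^{-\beta/(2\beta+1+p(\alpha-\beta))}.\tag{1}$$
By letting $p\to0$ they obtain adaptation up to logarithms, both for series and for overparameterized shallow ReLU networks, where they take $p=2/\log n$.

This leaves open whether $p$ has to vanish, and how fast. The lower bound in ACE (Theorem 2) concerns $p\le1$, an orthonormal basis and the scalings $k^{-1/2-\alpha}$. The one in Agapiou, Castillo and Egels (2026b) for polynomial tails is also tied to a basis and to given scalings, and that of Castillo (2008) is for Gaussian priors. These results do not exclude that other scalings, or a redundant dictionary such as a wide hidden layer, could make up for lighter tails. Redundancy can indeed matter: coordinatewise rules in a basis cannot adapt without a logarithmic loss (Cai, 2008), whereas rules that pool coordinates can (Cai, 1999; Gao and Zhou, 2016).

Our aim is to optimize over all dictionaries and scalings at once. The contributions are as follows.

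1. For independent Gaussian scale mixture coefficients satisfying condition (4) below, we bound the posterior error from below using only their moments (Theorem 1). The constants do not depend on the dictionary.

2. Consider, in white noise, $p$–exponential priors that are minimax for smoothness $\alpha$. For $p\le1$, the best rate they can have for smoothness $\beta<\alpha$ is
$$\bar\varepsilon_n(p)=n^{-\beta/(2\beta+1+\Delta)},\qquad \Delta=\frac{p(\alpha-\beta)}{1+(2-p)\alpha}.\tag{2}$$
For $p\le2$, those that do not depend on $n$ cannot improve on (1) (Theorem 3).

3. Exact adaptation requires $p=O(1/\log n)$, and adaptation up to logarithms requires $p=O(\log\log n/\log n)$. A redundant dictionary attains both thresholds in white noise (Corollary 1). A fixed law covered by Theorem 1 never adapts exactly if all its moments are finite, while some Student laws do (Corollary 2).

4. The lower bounds hold for shallow networks with a fixed hidden layer, in the unclipped $L^2$ loss (Corollary 3).

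*Models.* In the white noise model we observe $dX(t)=f(t)dt+dW(t)/\sqrt n$ on $[0,1]$, and $H=L^2[0,1]$. In random design regression we observe $n$ independent pairs $(X_i,Y_i)$ with $X_i\sim P_X$ and $Y_i=f(X_i)+\xi_i$, where the $\xi_i$ are standard normal and independent of the design. There $H=L^2(P_X)$. In both cases $\|\cdot\|$ is the norm of $H$ and $X$ stands for the data.

*Radius of $\rho$–posteriors.* Fix $\rho\in(0,1]$. The $\rho$–posterior $\Pi_\rho[\cdot\mid X]$ is obtained from Bayes' formula with the likelihood raised to the power $\rho$, so $\rho=1$ gives the usual posterior. Set
$$R_n(\Pi,f_0)=\min\Big\{\varepsilon\ge0:\ E_{f_0}\Pi_\rho[\|f-f_0\|\le\varepsilon\mid X]\ge\tfrac12\Big\},\qquad R_n(\Pi,\mathcal F)=\sup_{f_0\in\mathcal F}R_n(\Pi,f_0).$$
Contraction at rate $\varepsilon_n$ uniformly over $\mathcal F$ implies $R_n(\Pi,\mathcal F)\lesssim\varepsilon_n$. We write $\varepsilon_n(\beta)=n^{-\beta/(2\beta+1)}$ for the minimax rate. Asymptotic inequalities are meant for $n$ large enough.

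*Outline.* Section 2 states the results for general dictionaries, and Section 3 applies them to networks. Section 4 is a discussion. Theorem 1 is proved in Section 5, and the other proofs are in the supplementary material.

## 2. Dictionary priors

*Definition of the prior.* Given a finite or countable deterministic family $(\phi_j)$ in $H$, let $\Pi$ be the law of
$$f=b+\sum_j\zeta_j\phi_j,\qquad \zeta_j=\tau_jG_j.\tag{3}$$
The variables $b\in\mathbb R$, $\tau_j\ge0$ and $G_j\sim N(0,1)$ are all independent, and $\sum_j\tau_j^2\|\phi_j\|^2<\infty$ almost surely. Deterministic scalings are absorbed in the atoms $\phi_j$. The bias $b$ may be zero.

We fix the unit in which coefficients are measured by requiring
$$P(|\zeta_j|\le y/2)\le\tfrac34P(|\zeta_j|\le y)\qquad\text{for all }j\text{ and }0<y\le1.\tag{4}$$
Any fixed density that is continuous and positive at zero satisfies (4) after rescaling. An atom at zero is excluded. Tails are measured by
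$$\kappa(q)=\sup_j\,(E|\zeta_j|^q)^{1/q}.$$
For $0<p\le2$, the $p$–exponential density $h_p(x)\propto\exp(-|x|^p/p)$ is a Gaussian scale mixture (West, 1987). By Lemma 4, a variable with this density satisfies (4) after multiplication by $4^{1/p}$, and then
$$\kappa(q)\le(8q)^{1/p},\qquad q\ge1.\tag{5}$$

*Regularity assumption on $f_0$.* Let $(\varphi_k)$ be an orthonormal basis of $L^2[0,1]$ and $f_k=\langle f,\varphi_k\rangle$. As in ACE, we use the hyperrectangles $\mathcal F^\beta(L)=\{f:|f_k|\le Lk^{-1/2-\beta}\text{ for all }k\}$.

### 2.1. A lower bound for all dictionaries

**Theorem 1 (Lower bound).** *There is a universal constant $C\ge 8$ with the following property, in both models and for every $\rho\in(0,1]$. Let $\Pi$ satisfy (3)–(4). Suppose that, for some sample size $n_0$ and some $\delta\ge n_0^{-1/2}$,*
$$R_{n_0}(\Pi,0)\le\delta,\qquad P(|b|\le\delta)\ge e^{-n_0\delta^2}.$$
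*Let the integers $n,m$ and the number $r>0$ satisfy*
$$Cn_0\delta^2\le m\le nr^2,\qquad r\ge C\delta\,\kappa(Cnr^2/m).\tag{6}$$
*Then, for any orthonormal $e_1,\dots,e_m\in H$, there is $z\in\{-1,1\}^m$ such that $f_z=rm^{-1/2}\sum_iz_ie_i$ satisfies $R_n(\Pi,f_z)>r/2$.*

The proof is in Section 5. To read the result, take $n_0=n$, and suppose the posterior has error $\delta$ at the zero function. Consider $m$–dimensional signals of norm $r$, with $m$ much larger than $n\delta^2$. The posterior can recover all of them only if, up to constants, $r/\delta$ is at most the $L^q$ norm of a coefficient. The relevant order $q\asymp nr^2/m$ is the signal-to-noise ratio per coordinate. The freedom to take $n_0\ne n$ will serve for priors that do not depend on $n$.

### 2.2. Contraction rate for block dictionaries

We now construct priors that match this bound in white noise. Let the $\zeta$'s be i.i.d. with a positive symmetric density $h$ and a finite fourth moment. Assume that
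$$h(x+c)\ge e^{-\Psi(|c|)}h(x),\qquad x,c\in\mathbb R,\tag{7}$$
where $\Psi$ is concave and nondecreasing with $\Psi(0)=0$. For $h_p$ with $p\le1$ one can take $\Psi(c)=c^p/p$.

Split the indices $k\ge1$ into consecutive blocks $B_1,B_2,\dots$ of length $s$. Let $U$ be a $1/2$–net of the unit sphere of $\mathbb R^s$ with $|U|\le5^s$. Given numbers $v_i\in[0,1/n]$, finitely many of them nonzero, define the prior by
$$f_{B_i}=(f_k)_{k\in B_i}=\sigma_i\sum_{u\in U}\zeta_{i,u}\,u,\qquad\sigma_i=\frac{7^{-s}\sqrt{v_i}}{(E\zeta^4)^{1/4}}.\tag{8}$$
This prior has one atom for each pair $(i,u)$, and no hyperparameter.

**Theorem 2 (Upper bound).** *Consider the white noise model, $\rho\in(0,1]$ and the prior (8) under (7). Let $\eta_i>0$ satisfy $n\eta_i^2\ge s+\Psi(\eta_i/\sigma_i)$, with $\eta_i=\infty$ when $v_i=0$. Then, for every $f_0\in L^2[0,1]$,*
$$E_{f_0}\int\|f-f_0\|^2\,d\Pi_\rho(f\mid X)\le C_\rho\sum_i\min\big\{\eta_i^2,\ \|f_{0,B_i}\|^2+v_i\big\},$$
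*where $C_\rho$ depends only on $\rho$. If $h=h_p$ with $p\le1$ and $s=\lceil1/p\rceil$, one can take, for a universal constant $A$,*
$$\eta_i^2=A\,\frac sn\,(nv_i)^{-p/(2-p)}.\tag{9}$$

The proof is in Section A.1. By Markov's inequality, $R_n(\Pi,f_0)^2$ is at most twice the bound of the theorem. A single large coefficient moves a whole block, so its cost, of order $1/p$, is shared among $1/p$ coordinates. In this way the dictionary imitates block thresholding (Cai, 1999).

### 2.3. Optimal rates for $p$–exponential priors

A *$p$–exponential dictionary prior* is a prior (3) whose coefficients are i.i.d. with density $h_p$. From now on, the bias is either zero or has a fixed density that is continuous and positive at zero.

**Theorem 3.** *Consider the white noise model with $\rho\in(0,1]$, $0<\beta<\alpha$ and $L>0$.*

*(i) Let $\Pi_n$ be $p_n$–exponential dictionary priors with $p_n\in(0,2]$. If $R_n(\Pi_n,0)\lesssim\varepsilon_n(\alpha)$, then*
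$$R_n(\Pi_n,\mathcal F^\beta(L))\gtrsim\bar\varepsilon_n(p_n).$$

*(ii) If $p_n\le1$ and $1/p_n=n^{o(1)}$, there are such priors, depending on $\alpha$ and $\beta$, with*
$$R_n(\Pi_n,\mathcal F^\alpha(L))\lesssim\varepsilon_n(\alpha),\qquad R_n(\Pi_n,\mathcal F^\beta(L))\lesssim\bar\varepsilon_n(p_n).$$

*(iii) Let $\Pi$ be a $p$–exponential dictionary prior with $p\in(0,2]$ that does not depend on $n$. If $R_n(\Pi,0)\lesssim\varepsilon_n(\alpha)$, then*
$$R_n(\Pi,\mathcal F^\beta(L))\gtrsim n^{-\beta/(2\beta+1+p(\alpha-\beta))}.$$

The proof is in Section A.2. For $\rho<1$, the rate in (iii) is attained by Theorem 1 of ACE, whose proof is uniform over the hyperrectangle. Their series prior is therefore optimal among all $p$–exponential dictionary priors that are minimax for smoothness $\alpha$ and do not depend on $n$. Part (iii) also gives a worst-case form of the lower bound that they expected for $1<p<2$.

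For $p\le1$, allowing dependence on $n$ divides the excess $p(\alpha-\beta)$ in (1) by exactly $1+(2-p)\alpha$. For Laplace coefficients with $\alpha=2$ and $\beta=1$, the rate improves from $n^{-1/4}$ to $n^{-3/10}$. The minimax rate $n^{-1/3}$ remains out of reach.

**Remark 1.** The dependence on $\beta$ in (ii) can be removed at the cost of a factor $(\log n)^{p_n/(4-2p_n)}\le\sqrt{\log n}$ in the second bound. See Section A.2.

### 2.4. Adaptation with varying tails

Say that $(\Pi_n)$ *adapts with loss $\ell_n$* if $R_n(\Pi_n,\mathcal F^\beta(L))\lesssim\ell_n\varepsilon_n(\beta)$ for all $\beta,L>0$.

**Corollary 1.** *Consider the white noise model with $\rho\in(0,1]$. Let $p_n\in(0,1]$ with $1/p_n=n^{o(1)}$. There exist $p_n$–exponential dictionary priors that adapt*

1. *with bounded loss, if and only if $p_n=O(1/\log n)$;*
2. *with loss a power of $\log n$, if and only if $p_n=O(\log\log n/\log n)$;*
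3. *with loss $n^{o(1)}$, if and only if $p_n\to0$.*

*The necessity statements hold for any $p_n\in(0,2]$, and they use only two smoothness levels.*

For the tail index $p_n=2/\log n$ of ACE, the construction has at most $5n^2$ atoms and no logarithmic loss. The next result concerns coefficient laws that do not change with $n$.

**Corollary 2.** *Consider the white noise model with $\rho\in(0,1]$.*

*(i) Let the coefficients in (3) follow a fixed law that satisfies (4) after rescaling and has all its moments finite. Let $0<\beta<\alpha$ and $L>0$. For any sequence of dictionaries, $R_n(\Pi_n,0)\lesssim\varepsilon_n(\alpha)$ implies $R_n(\Pi_n,\mathcal F^\beta(L))/\varepsilon_n(\beta)\to\infty$.*

*(ii) For Student coefficients with $\nu>4$ degrees of freedom, there are dictionaries that adapt with bounded loss.*

Both corollaries are proved in Section A.3.

## 3. Overparameterized shallow neural network priors

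Consider the network prior
$$f(x)=b+\sum_{k=1}^{N}\sigma_k\zeta_k\,\chi(a_kx+a_k'),\qquad x\in[0,1],\tag{10}$$
with a locally bounded activation $\chi$. The width $N$, the scalings $\sigma_k$ and the hidden layer $(a_k,a_k')$ are deterministic and may depend on $n$. This is a special case of (3). It includes the ReLU architecture of ACE, as well as random features that are drawn once and then frozen. Let $\mathcal H^\beta(L)$ be the Hölder ball on $[0,1]$.

**Corollary 3.** *Let $\rho\in(0,1]$. Consider the white noise model, or regression on $[0,1]$ with a design density bounded above and away from zero. The lower bounds in Theorem 3 and Corollaries 1–2 hold with $\mathcal H^\beta(L)$ in place of $\mathcal F^\beta(L)$.*

*In particular, let $\Pi_n$ be given by (10) with i.i.d. $p_n$–exponential $\zeta_k$ and $p_n\in(0,2]$. Suppose that $R_n(\Pi_n,\mathcal H^\beta(L))\lesssim\ell_n\varepsilon_n(\beta)$ for two values of $\beta$, with $\ell_n=n^{o(1)}$. Then $\ell_n\gtrsim n^{cp_n}$, where $c>0$ depends only on these two values.*

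Thus no choice of width, activation or scaling removes the polynomial loss for fixed $p$. Remarks 4–5 of ACE observe that $p_n=\log\log n/\log n$ still gives adaptation up to logarithms. Corollary 3 shows that no larger order is possible in $L^2$ loss.

In regression, ACE state their upper bounds for the Rényi divergence or after clipping, whereas Corollary 3 concerns the unclipped $L^2(P_X)$ loss. In white noise there is no such difference, since their prior mass bounds give $L^2$ contraction of the same networks for $\rho<1$.

## 4. Discussion

Redundancy and rescaling improve what a given tail can achieve, but the moments of the coefficients limit the gain. Under the informal correspondence $p=2/\text{depth}$ proposed in ACE, exact adaptation calls for a depth of order at least $\log n$. This reading concerns independent weights only. Theorem 1 does not cover a prior on the hidden layer, a shared random scale, or the spike-and-slab priors of Hoffmann, Rousseau and Schmidt-Hieber (2015).

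The lower bounds are worst-case statements: the function $f_z$ may depend on $n$, unlike the function in Theorem 2 of ACE. The matching upper bounds are proved in white noise for the dictionary (8), and we do not claim that the ReLU dictionary attains them. For $1<p<2$ we prove (2) only as a lower bound.

## 5. Proof of Theorem 1

Let $B(f_0,u)$ be the closed ball of $H$, and define
$$Z_t(f_0)=\int e^{-t\|f-f_0\|^2/2}\,d\Pi(f),\qquad t>0.$$
Let $Z_t^\circ$ be the same quantity for the prior with $b=0$. Given $\tau=(\tau_j)$, that prior is Gaussian with covariance $\Gamma_\tau=\sum_j\tau_j^2\phi_j\otimes\phi_j$. Writing $F_t(\tau)=\det(I+t\Gamma_\tau)^{-1/2}$, we get
$$Z_t^\circ(f_0)=E\Big[F_t(\tau)\exp\Big\{-\frac t2\langle f_0,(I+t\Gamma_\tau)^{-1}f_0\rangle\Big\}\Big].\tag{11}$$
From (11), the inequality $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ and the assumption on $b$,
$$Z_t(0)\le Z_t^\circ(0),\qquad Z_t(f_0)\ge e^{-t(\delta+\|f_0\|)^2-n_0\delta^2}Z_{2t}^\circ(0).\tag{12}$$

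### 5.1. From the posterior to the prior

The first lemma is a form of the prior mass ratio argument of Castillo (2008).

**Lemma 1.** *If $n\varepsilon^2\ge1$ and $R_n(\Pi,f_0)\le\varepsilon$, then $Z_{32n}(f_0)\le e^{(9n+t/2)\varepsilon^2}Z_t(f_0)$ for all $t>0$.*

*Proof.* Write $B_u=B(f_0,u)$, and let $\mathcal L_f$ be the likelihood ratio of $f$ to $f_0$. Take $u\ge\varepsilon$ with $\Pi(B_u)>0$. In both models,
$$E_{f_0}|\log\mathcal L_f|\le nu^2/2+\sqrt n\,u\le\tfrac32nu^2,\qquad f\in B_u.$$
Apply Jensen's inequality to $\Pi(\cdot\mid B_u)$, and then Markov's inequality. With probability at least $3/4$, this gives $\int\mathcal L_f^\rho\,d\Pi\ge e^{-6nu^2}\Pi(B_u)$. Since $E_{f_0}\mathcal L_f^\rho\le1$,
$$\tfrac12\le E_{f_0}\Pi_\rho[B_\varepsilon\mid X]\le\tfrac14+e^{6nu^2}\Pi(B_\varepsilon)/\Pi(B_u).$$
Hence $\Pi(B_u)\le e^{8n(u^2+\varepsilon^2)}\Pi(B_\varepsilon)$ for all $u\ge0$. It follows that
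$$Z_{32n}(f_0)=\int_0^\infty e^{-x}\,\Pi\big(B_{\sqrt{x/(16n)}}\big)\,dx\le2e^{8n\varepsilon^2}\Pi(B_\varepsilon)\le e^{9n\varepsilon^2}\Pi(B_\varepsilon).$$
Finally, $\Pi(B_\varepsilon)\le e^{t\varepsilon^2/2}Z_t(f_0)$. ∎

### 5.2. Contraction at zero confines the atoms

**Lemma 2.** *Suppose that $Z^\circ_{t/2}(0)\le e^DZ_t^\circ(0)$. Then there is a subspace $V\subset H$ with*
$$\dim V\le200D,\qquad t\sum_j\operatorname{dist}(\phi_j,V)^2\le200D.$$

*Proof.* Let $Q$ be the law of $\tau$ reweighted by $F_t(\tau)$ and normalized. Let $\omega_i$ be the eigenvalues of $t\Gamma_\tau$, and set $d(\tau)=\sum_i\omega_i/(1+\omega_i)$. Since $\log\frac{1+\omega}{1+\omega/2}\ge\frac{\omega}{2(1+\omega)}$,
$$e^D\ge E_Q[F_{t/2}/F_t]\ge E_Qe^{d/4}.$$
Therefore $E_Qd\le4D$.

Let $\Gamma_{\tau,-j}$ be $\Gamma_\tau$ without its $j$th term. The quantity $c_j=t\langle\phi_j,(I+t\Gamma_{\tau,-j})^{-1}\phi_j\rangle$ does not depend on $\tau_j$. The rank-one update formulas give
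$$\det(I+t\Gamma_\tau)=\det(I+t\Gamma_{\tau,-j})(1+c_j\tau_j^2),\qquad d=\sum_j\frac{c_j\tau_j^2}{1+c_j\tau_j^2}.$$
Under $Q$, given the other scales, the law of $\tau_j$ is thus its prior reweighted by $(1+c_j\tau_j^2)^{-1/2}$. With $c=c_j$, the conditional mean of the $j$th term of $d$ is
$$\frac{E[c\tau_j^2(1+c\tau_j^2)^{-3/2}]}{E[(1+c\tau_j^2)^{-1/2}]}=c\int x^2\,d\nu(x),$$
where $\nu$ is the law of $\zeta_j$ reweighted by $e^{-cx^2/2}$ and normalized.

Take $y=\min(1,c^{-1/2})$. By (4), $P(y/2<|\zeta_j|\le y)\ge\frac13P(|\zeta_j|\le y/2)$. On $[-y,y]$ the weight lies in $[3/5,1]$, so $\nu(|x|>y/2)\ge1/6$. The conditional mean is therefore at least $cy^2/24=\min(1,c)/24$. Summing over $j$ gives
$$E_Q\Big[d+\sum_j\min(1,c_j)\Big]\le25\,E_Qd\le100D.$$

Fix a $\tau$ for which the bracket is at most $100D$. Let $V_1$ be spanned by the eigenvectors with $\omega_i>1$, and let $V$ be spanned by $V_1$ and the atoms with $c_j>1$. Then $\dim V\le2d+\#\{j:c_j>1\}\le200D$. For the remaining atoms,
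$$\min(1,c_j)=c_j\ge t\langle\phi_j,(I+t\Gamma_\tau)^{-1}\phi_j\rangle\ge\frac t2\operatorname{dist}(\phi_j,V_1)^2.$$
Summing over these atoms gives the second claim. ∎

### 5.3. A vertex with little prior mass

The difficulty is to find one $z$ that is unfavourable for all values of $\tau$ at once, with no bound on the number of atoms. We write the quadratic form in (11) as an average of squared distances to spans of atoms. We then choose $z$ far from these spans in a weighted sense.

**Lemma 3.** *Let $V$ be a subspace containing the constants, and let $\psi_j$ be the projection of $\phi_j$ on $V^\perp$. Let $tr^2\ge m$ and $\lambda=2tr^2/m$. Let $\Lambda>0$ satisfy $E\tau_j^{2\lambda+2}\le\Lambda^{2\lambda+2}$ for all $j$. Suppose that*
$$\dim V\le\frac m{16},\qquad\Sigma:=t\Lambda^2\sum_j\|\psi_j\|^2\le\frac m{48}.$$
*Then $Z_t(f_z)\le e^{-tr^2/4}Z_t^\circ(0)$ for some $z\in\{-1,1\}^m$.*

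*Proof. Choice of $z$.* Put $w_z=\sum_iz_ie_i$ and $\pi_j=t\Lambda^2\|\psi_j\|^2$. For a finite set $S$, let $\pi_S=\prod_{j\in S}\pi_j$, and let $P_S$ be the orthogonal projection on $V+\operatorname{span}(\phi_j:j\in S)$.

We have $\|P_Sw_z\|^2=z^\top Jz$, where $0\preceq J\preceq I$ and $J$ has rank at most $\dim V+|S|$. Take $z$ uniform on $\{-1,1\}^m$ and an independent standard Gaussian vector $g$. Using $\cosh x\le e^{x^2/2}$,
$$Ee^{z^\top Jz/4}=Ee^{\langle J^{1/2}g,z\rangle/\sqrt2}\le Ee^{g^\top Jg/4}\le2^{(\dim V+|S|)/2}.$$
Multiplying by $\pi_S$ and summing over $S$, we can fix a $z$ such that
$$\sum_S\pi_S\,e^{\|P_Sw_z\|^2/4}\le2^{\dim V/2}\prod_j(1+\sqrt2\pi_j)\le e^{\frac12\dim V+\frac32\Sigma}.\tag{13}$$

*A bound valid for every $\tau$.* Set $x_j=\tau_j^2/\Lambda^2$ and $g_j=\sqrt t\,\tau_j\psi_j$, so that $\|g_j\|^2=\pi_jx_j$. Let $T=\sum_jg_j\otimes g_j$, and let $\mu$ be the distribution on finite sets given by Lemma 5. With $a(S)=\sum_{j\in S}\log_+x_j$, that lemma gives
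$$\mu(S)\le\pi_Se^{a(S)},\qquad E_\mu a(S)\le W:=\sum_j\min(1,\pi_jx_j)\log_+x_j.$$
So $E_\mu\exp\{\|P_Sw_z\|^2/4-a(S)\}$ is bounded by (13). By Jensen's inequality,
$$E_\mu\|P_Sw_z\|^2\le2\dim V+6\Sigma+4W\le\frac m4+4W.$$

Let $w$ be the projection of $w_z$ on $V^\perp$. In the variational formula
$$\langle x,(I+t\Gamma_\tau)^{-1}x\rangle=\min_{\gamma\in\ell^2}\Big\{\Big\|x-\sqrt t\sum_j\gamma_j\tau_j\phi_j\Big\|^2+\|\gamma\|_{\ell^2}^2\Big\},$$
projecting the residual on $V^\perp$ can only decrease the right side. Together with Lemma 5, this shows that for every $v\in V$,
$$\langle w_z-v,(I+t\Gamma_\tau)^{-1}(w_z-v)\rangle\ge\langle w,(I+T)^{-1}w\rangle=m-E_\mu\|P_Sw_z\|^2\ge\frac{3m}4-4W.$$
Recall that $f_z=rm^{-1/2}w_z$ and that $V$ contains the constants. Conditioning on $b$ and using (11), we obtain
$$Z_t(f_z)\le e^{-3tr^2/8}\,E[F_t(\tau)e^{\lambda W}].$$

*Integration over $\tau$.* The function $F_t$ is nonincreasing in each $\tau_j$, and $W$ is nondecreasing in each $\tau_j$. By the inequality of Harris (1960), two such functions of independent variables are negatively correlated. We apply it to the partial sums of $W$ and pass to the limit, which gives
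$$E[F_te^{\lambda W}]\le Z_t^\circ(0)\,Ee^{\lambda W}.$$
For $0\le u\le1$, convexity gives $e^{uy}\le1+u(e^y-1)$. Taking $u=\min(1,\pi_jx_j)$ and $y=\lambda\log_+x_j$,
$$Ee^{\lambda W}\le\prod_j\big(1+\pi_jEx_j^{\lambda+1}\big)\le e^\Sigma\le e^{tr^2/8}.\qquad∎$$

### 5.4. End of the proof

Put $t_0=128n_0$. By (12) and Lemma 1, applied at $f_0=0$ with sample size $n_0$,
$$Z^\circ_{t_0/2}(0)\le e^{33n_0\delta^2}Z_{32n_0}(0)\le e^{106n_0\delta^2}Z^\circ_{t_0}(0).$$
Apply Lemma 2 with $D=t_0\delta^2$, and add the constants to the resulting subspace. For $C$ large, (6) gives
$$\dim V\le200t_0\delta^2+1\le\frac m{16},\qquad\sum_j\|\psi_j\|^2\le200\delta^2.$$

Now take $t=1100n$ and $q=6600nr^2/m$, so that $q=3\lambda\ge2\lambda+2$. Since $(E|G_1|^q)^{1/q}\gtrsim\sqrt q$, we may take $\Lambda\lesssim\kappa(q)/\sqrt q$ in Lemma 3, with a universal constant. Then $\Sigma\lesssim m\,\kappa(q)^2\delta^2/r^2$, which is at most $m/48$ by (6) when $C$ is large. Let $z$ be given by Lemma 3.

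Suppose that $R_n(\Pi,f_z)\le r/2$. Since $nr^2\ge m\ge4$, Lemmas 1 and 3 yield
$$Z_{32n}(f_z)\le e^{(9n+t/2)r^2/4-tr^2/4}Z_t^\circ(0)\le e^{-135nr^2}Z_t^\circ(0).$$
On the other hand, (4) implies $\kappa(1)\ge1/8$. So (6) gives $\delta\le r$ and $n_0\delta^2\le nr^2$. By (12),
$$Z_{32n}(f_z)\ge e^{-129nr^2}Z^\circ_{64n}(0)\ge e^{-129nr^2}Z_t^\circ(0).$$
As $Z_t^\circ(0)>0$, this is a contradiction. ∎

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* 52, 1433–1459.

Agapiou, S., Castillo, I. and Egels, P. (2026a). Leveraging tails for adaptation. arXiv:2606.20480.

Agapiou, S., Castillo, I. and Egels, P. (2026b). Heavy-tailed and horseshoe priors for regression and sparse Besov rates. *Bernoulli*, to appear. arXiv:2505.15543.

Agapiou, S., Dashti, M. and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* 27, 1616–1642.

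Agapiou, S. and Savva, A. (2024). Adaptive inference over Besov spaces in the white noise model using $p$-exponential priors. *Bernoulli* 30, 2275–2300.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27, 898–924.

Cai, T. T. (2008). On information pooling, adaptability and superefficiency in nonparametric function estimation. *J. Multivariate Anal.* 99, 421–436.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2, 1281–1299.

Dereziński, M., Khanna, R. and Mahoney, M. W. (2020). Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. arXiv:2002.09073.

Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.* 44, 318–345.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28, 500–531.

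Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Hoffmann, M., Rousseau, J. and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

Nguyen, H. D., Westerhout, J. and Arbel, J. (2026). Sieve-free ReLU Bayesian priors with near-minimax posterior contraction. arXiv:2610.23308.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse gamma bandwidth. *Ann. Statist.* 37, 2655–2675.

West, M. (1987). On scale mixtures of normal distributions. *Biometrika* 74, 646–648.

# Supplementary material

## A. Remaining proofs

### A.1. Proof of Theorem 2

The posterior factorizes over the blocks, so we fix one block and drop its index. We observe $Y\sim N(\theta_0,I_s/n)$, and $\Pi$ is the law of $\theta=\sigma\sum_u\zeta_uu$. Write
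$$\mathcal R=E_{\theta_0}\int\|\theta-\theta_0\|^2\,d\Pi_\rho(\theta\mid Y).$$
If $v=0$, then $\mathcal R=\|\theta_0\|^2$. Assume from now on that $v>0$.

*First bound: $\mathcal R\le C_\rho\eta^2$.* We control ratios of prior masses, in the spirit of Ghosal, Ghosh and van der Vaart (2000, Theorem 2.4). Let $k\ge1$ and $\|w\|\le2^k\eta$. Subtracting $\|w\|u$ for a suitable $u\in U$ reduces the norm of $w$ by at least half. After $k$ such steps we obtain
$$w'=\sum_{l=1}^kc_lu_l,\qquad u_l\in U,\quad 0\le c_l\le2^k\eta,\quad \|w-w'\|\le\eta.$$
Shift the corresponding coefficients one at a time. By (7) and the concavity of $\Psi$, for every $y\in\mathbb R^s$,
$$\Pi(B(y+w,\eta))\le\Pi(B(y+w',2\eta))\le e^{k2^k\Psi(\eta/\sigma)}\,\Pi(B(y,2\eta)).$$
The ball $B(y,2^k\eta)$ is covered by at most $(3\cdot2^k)^s\le e^{2ks}$ such balls $B(y+w,\eta)$. Hence
$$\Pi(B(y,2^k\eta))\le e^{k2^kn\eta^2}\,\Pi(B(y,2\eta)).$$

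Given $Y=y$, the posterior has density proportional to $e^{-\rho n\|\theta-y\|^2/2}$ with respect to $\Pi$. It therefore gives the shell $\{2^{k-1}\eta<\|\theta-y\|\le2^k\eta\}$ a mass at most
$$\exp\{n\eta^2(k2^k+2\rho-\rho4^k/8)\}.$$
Since $n\eta^2\ge1$, this is at most $e^{-\rho4^k/16}$ for $k$ larger than a constant depending on $\rho$. Summing over shells gives $\int\|\theta-y\|^2d\Pi_\rho(\theta\mid y)\le C_\rho\eta^2$ for all $y$. The bound follows, because $E\|Y-\theta_0\|^2=s/n\le\eta^2$.

*Second bound: $\mathcal R\le8(\|\theta_0\|^2+v)$.* The prior is centred, and Minkowski's inequality gives
$$E\|\theta\|^2\le(E\|\theta\|^4)^{1/2}\le(25/49)^sv\le1/n.$$
Suppose first that $n\|\theta_0\|^2\ge s$. Reweighting by a decreasing function of $\|\theta-y\|^2$ lowers the mean of this variable, so
$$\int\|\theta-y\|^2d\Pi_\rho(\theta\mid y)\le\|y\|^2+1/n.$$
Thus $\mathcal R\le2\|\theta_0\|^2+6s/n\le8\|\theta_0\|^2$.

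Suppose now that $n\|\theta_0\|^2<s$. Let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to $0$, and let $M(Y)=\int\|\theta\|^2d\Pi_\rho(\theta\mid Y)$. By Jensen's inequality, $\int\mathcal L_\theta^\rho\,d\Pi\ge e^{-1/2}$. Since $E_0\mathcal L_\theta^\rho\le1$, we get $E_0M^2\le e^{1/2}E\|\theta\|^4$. As $E_0\mathcal L_{\theta_0}^2=e^{n\|\theta_0\|^2}$, the Cauchy–Schwarz inequality gives
$$E_{\theta_0}M\le e^{s/2}e^{1/4}(25/49)^sv\le2v.$$
Hence $\mathcal R\le2\|\theta_0\|^2+4v$.

*The $p$–exponential case.* For $s=\lceil1/p\rceil$ we have $sp\le2$ and $s^{p/2}\le3/2$. Lemma 4 gives $(E\zeta^4)^{1/4}\le5^{1/p}$, so $\sigma^{-p}\le245\,v^{-p/2}$. For $\eta$ as in (9) with $A\ge1$,
$$\Psi(\eta/\sigma)\le245\,s\,(\eta^2/v)^{p/2}\le368\sqrt A\,s\,(nv)^{-p/(2-p)}.$$
Since $nv\le1$, the condition on $\eta$ holds as soon as $A\ge1+368\sqrt A$. ∎

### A.2. Proof of Theorem 3 and Remark 1

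The lower bounds use only the following property of the classes.

> **(P)** The class contains $0$. There is $c\in(0,1]$ such that, for every $m$ and some orthonormal $e_1,\dots,e_m$, it contains all the $f_z$ with $0<r\le cm^{-\beta}$.

For $\mathcal F^\beta(L)$, take $e_i=\varphi_i$ and $c=\min(1,L)$. Property (P) also implies the usual bound $R_n\gtrsim\varepsilon_n(\beta)$ for every prior. Indeed, a posterior draw is a randomized estimator, so Fano's inequality and the Varshamov–Gilbert bound apply (Tsybakov, 2009, Chapter 2).

In all our uses of Theorem 1, $\delta$ is a constant times $\varepsilon_{n_0}(\alpha)$ and $n_0\to\infty$. The condition on $b$ then holds eventually.

*Part (i).* Write $p=p_n$, $\bar\varepsilon=\bar\varepsilon_n(p)$, $\bar m=\bar\varepsilon^{-1/\beta}$ and $k_0=n^{1/(2\alpha+1)}$. From (2) one checks that
$$\bar m\ge k_0,\qquad\bar q:=n\bar m^{-2\beta-1}=\big(\bar\varepsilon/\varepsilon_n(\alpha)\big)^p.\tag{14}$$
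Choose $M\ge1$ with $R_n(\Pi_n,0)\le\delta:=M\varepsilon_n(\alpha)$. Choose an integer $m=a\bar m$ with $8C^3M^2\le a\le16C^3M^2$, and set $r=cm^{-\beta}$. Then
$$m\ge Cn\delta^2,\qquad nr^2/m=c^2a^{-2\beta-1}\bar q.$$

If $nr^2<m$, then $\bar q\lesssim1$. In that case $\bar\varepsilon\lesssim\varepsilon_n(\beta)$, and the minimax bound proves the claim. Otherwise, using $p\le2$,
$$\Big(\frac r{C\delta}\Big)^p=\Big(\frac{c\,a^{-\beta}}{CM}\Big)^p\bar q\ge\frac{c^2a^{-2\beta}}{C^2M^2}\,\bar q\ge\frac{8Cnr^2}m.$$
By (5), condition (6) holds with $n_0=n$. Theorem 1 gives $R_n(\Pi_n,\mathcal F^\beta(L))>r/2\gtrsim\bar\varepsilon$, with a constant that does not depend on $p$.

*Part (ii).* Take the prior (8) with $s=\lceil1/p\rceil$, which is at most $k_0$ for large $n$. Set
$$v_i=\begin{cases}1/n,&i\le\lceil k_0/s\rceil,\\ k_0/(n\bar m),&\lceil k_0/s\rceil<i\le\lceil\bar m/s\rceil,\\ 0,&\text{otherwise.}\end{cases}$$
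For $f_0\in\mathcal F^\alpha(L)$, use the first term of the minimum in Theorem 2 for $i\le\lceil k_0/s\rceil$, and the second term for the other blocks. The total is at most a constant times $k_0/n+k_0^{-2\alpha}\asymp\varepsilon_n(\alpha)^2$.

For $f_0\in\mathcal F^\beta(L)$, use the first term for all $i\le\lceil\bar m/s\rceil$. The total is at most a constant times
$$\frac{\bar m}n\Big(\frac{\bar m}{k_0}\Big)^{p/(2-p)}+\bar m^{-2\beta}.$$
Since $\bar\varepsilon^2=\bar q\,\bar m/n$ and $\varepsilon_n(\alpha)^2=k_0/n$, (14) reads $\bar q=(\bar q\,\bar m/k_0)^{p/2}$. Hence $\bar q=(\bar m/k_0)^{p/(2-p)}$, and both terms above equal $\bar\varepsilon^2$.

*Part (iii).* Now put $\bar m=n^{1/(2\beta+1+p(\alpha-\beta))}$. Take $m=\lceil a\bar m\rceil$ for a constant $a\ge1$, and $r=cm^{-\beta}$. Let $M\ge1$ satisfy $R_k(\Pi,0)\le M\varepsilon_k(\alpha)$ for large $k$. Choose
$$n_0=\big\lfloor(m/(CM^2))^{2\alpha+1}\big\rfloor,\qquad\delta=M\varepsilon_{n_0}(\alpha)\asymp m^{-\alpha}.$$
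Then $Cn_0\delta^2\le m$. With constants that do not depend on $a$,
$$\frac{nr^2}m\asymp a^{-2\beta-1}\bar m^{p(\alpha-\beta)}\to\infty,\qquad\Big(\frac r{C\delta}\Big)^p\gtrsim\bar m^{p(\alpha-\beta)}.$$
By (5), condition (6) holds if $a$ is large enough. Theorem 1 then gives $R_n(\Pi,\mathcal F^\beta(L))\gtrsim\bar m^{-\beta}$. ∎

*Proof of Remark 1.* Keep $v_i=1/n$ for $i\le\lceil k_0/s\rceil$. Set $v_i=k_0/(nsi\log n)$ for the remaining $i\le n$, and $v_i=0$ beyond. Then $\sum_iv_i\lesssim k_0/n$. For every $\beta<\alpha$, with $\bar m$ as in (14), we have $nv_i\ge k_0/(2\bar m\log n)$ whenever $i\le\lceil\bar m/s\rceil$. The argument for (ii) applies, with an extra factor $(\log n)^{p/(2-p)}$ in the squared rate over $\mathcal F^\beta(L)$. ∎

### A.3. Proof of Corollaries 1–3

*Corollary 1.* Suppose that the priors have loss $\ell_n=n^{o(1)}$ at two levels $\beta<\alpha'$, and choose $\alpha\in(\beta,\alpha')$. Then $R_n(\Pi_n,0)\lesssim\varepsilon_n(\alpha)$. In (2) we have $\Delta\asymp p$ uniformly over $p\in(0,2]$. Theorem 3(i) therefore gives, for some $c'>0$,
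$$\ell_n\gtrsim\bar\varepsilon_n(p_n)/\varepsilon_n(\beta)\ge n^{c'p_n}.\tag{15}$$
This proves the three necessity statements.

Conversely, take (8) with $s=\lceil1/p_n\rceil$, $v_i=n^{-2}$ for $i\le n$, and $v_i=0$ beyond. By (9), $\eta_i^2\le Asn^{p_n-1}$ for $i\le n$. Given $\beta$, let $k=n^{1/(2\beta+1)}$, which exceeds $s$ for large $n$. Splitting the sum in Theorem 2 at $i=\lceil k/s\rceil$ gives
$$R_n(\Pi_n,\mathcal F^\beta(L))^2\lesssim n^{p_n}\frac kn+k^{-2\beta}+\frac1n\lesssim n^{p_n}\varepsilon_n(\beta)^2.$$
These priors adapt with loss $n^{p_n/2}$, which proves the three sufficiency statements. They have at most $n5^s$ atoms. ∎

*Corollary 2.* For (i), fix a large $a$. Take $m=\lfloor n^{1/(2\beta+1)}/a\rfloor$, $r=cm^{-\beta}$ and $\delta=M\varepsilon_n(\alpha)$ with $M$ as in the proof of Theorem 3(i). Then $nr^2/m\to c^2a^{2\beta+1}>1$, so $\kappa(Cnr^2/m)$ stays bounded. Both $r/\delta$ and $m/(n\delta^2)$ tend to infinity. Theorem 1 with $n_0=n$ gives $R_n\ge ca^\beta\varepsilon_n(\beta)/2$ eventually, and $a$ is arbitrary.

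For (ii), the Student density satisfies (7) with $\Psi(c)=(\nu+1)\log(1+c)$. Take $s=\lceil\log n\rceil$ and the same $v_i$ as in the proof of Corollary 1. For $i\le n$ we have $\Psi(1/\sigma_i)\lesssim s$, so $\eta_i^2$ can be taken to be a constant times $s/n$. The same splitting gives $R_n(\Pi_n,\mathcal F^\beta(L))\lesssim\varepsilon_n(\beta)$. ∎

*Corollary 3.* Fix a nonzero smooth function $g$ with compact support in $(0,1)$. Let $e_i$ be $g(mx-i+1)$ normalized in $H$, for $i=1,\dots,m$. These functions have disjoint supports, and the normalizing factors are of order $\sqrt m$. So the $\beta$–Hölder norm of $f_z$ is at most a constant times $rm^\beta$, and $\mathcal H^\beta(L)$ has property (P). Since Theorem 1 holds in both models, the lower bound proofs above apply unchanged, including (15). ∎

## B. Technical lemmas

**Lemma 4.** *Let $\zeta$ have density $h_p$ with $0<p\le2$. Then $(E|\zeta|^q)^{1/q}\le(1+q)^{1/p}$ for all $q>0$, and $4^{1/p}\zeta$ satisfies (4).*

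*Proof.* The variable $|\zeta|^p/p$ is Gamma distributed with shape $1/p$. Hence $E|\zeta|^{pk}=\prod_{i=0}^{k-1}(1+ip)$ for every integer $k\ge1$. Taking $k=\lceil q/p\rceil$ and using the monotonicity of $L^q$ norms gives the first claim.

For $0\le x\le4^{-1/p}$, the inequality $(2^p-1)/p\le3/2$ gives $h_p(2x)\ge e^{-3/8}h_p(x)$. So, for $0<y\le4^{-1/p}$,
$$P(|\zeta|\le y)=4\int_0^{y/2}h_p(2x)\,dx\ge2e^{-3/8}P(|\zeta|\le y/2)\ge\tfrac43P(|\zeta|\le y/2).\qquad∎$$

The next lemma is known from determinantal sampling; see Dereziński, Khanna and Mahoney (2020). We include the short proof.

**Lemma 5.** *Let $g_j\in H$ with $\sum_j\|g_j\|^2<\infty$, and let $T=\sum_jg_j\otimes g_j$. For a finite set $S$, let $D_S$ be the Gram determinant of $(g_j)_{j\in S}$, with $D_\emptyset=1$. Then $\mu(S)=D_S/\det(I+T)$ is a probability distribution on finite sets, and*
$$\mu(S)\le\prod_{j\in S}\|g_j\|^2,\qquad\mu(\{S:j\in S\})\le\min(1,\|g_j\|^2).$$
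*Moreover, for every $w\in H$,*
$$\langle w,(I+T)^{-1}w\rangle=E_\mu\operatorname{dist}\big(w,\operatorname{span}(g_j:j\in S)\big)^2.$$

*Proof.* For finite families, the expansion in principal minors gives $\det(I+T)=\sum_SD_S$. This extends to countable families because the determinant is continuous in trace norm. The first inequality follows from Hadamard's inequality and $\det(I+T)\ge1$. The second follows from
$$\mu(\{S:j\notin S\})=\frac{\det(I+T-g_j\otimes g_j)}{\det(I+T)}\ge\frac1{1+\|g_j\|^2}.$$
Finally, adjoin $w$ to the family and compute $\det(I+T+w\otimes w)$ in two ways:
$$\det(I+T)\big(1+\langle w,(I+T)^{-1}w\rangle\big)=\sum_SD_S\Big(1+\operatorname{dist}\big(w,\operatorname{span}(g_j:j\in S)\big)^2\Big).$$
Dividing by $\det(I+T)$ gives the identity. ∎
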